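\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\T}{\mathrm T}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Exact rates of normal approximation in tests of independence\\ for pairs of Gaussian paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\rho$ be the Pearson correlation of two paths on $[0,1]$, and let $\rho_n$ be its version computed from $n$ equally spaced observations. Ernst, Viens and Yan proved that a centered and studentized form $T_n$ of $\rho_n-\rho$ is asymptotically standard normal for two fractional Brownian motions with Hurst parameter $H\ge1/2$, and based a test of independence on $|T_n|$.

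We find the exact rate of this convergence in total variation for every $H\in(0,1)$. Whatever the true correlation, the distance from $|T_n|$ to its limit is of exact order $n^{-2H}$ for $H<1/2$, $n^{-2}$ for $H=1/2$, and $n^{-1}$ for $H>1/2$. For $H\ne1/2$ we obtain the leading correction to the normal law. Its variance coefficient contains a value of the Riemann zeta function, whose sign shows that the test is conservative for rough paths and anti-conservative under long memory. The same rates hold for the statistic that uses discrete observations only. We also extend the limit theorem to Gaussian processes with stationary increments that need not be self-similar or equally regular.

\textbf{Keywords:} Yule's nonsense correlation, fractional Brownian motion, total variation, Edgeworth expansion, trapezoidal rule

\textbf{Mathematics Subject Classification:} 60F05, 60G22, 62E20, 62H20
\end{abstract}

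\section{Introduction}

Let $X=(X_1,X_2)^\T$ be a pair of continuous processes on $[0,1]$, and put $\bar X=\int_0^1X(t)dt$ and $Y=X-\bar X$. The empirical Pearson correlation of the two paths is
\[
\rho=\frac{\int_0^1Y_1(t)Y_2(t)dt}{\sqrt{\int_0^1Y_1(t)^2dt}\,\sqrt{\int_0^1Y_2(t)^2dt}} .
\]
It is the limit of the sample correlation $\rho_n$ of the points $X(j/n)$, $0\le j<n$. Yule \cite{Yule} noticed that such correlations are often large for independent random walks. For independent Brownian motions, the variance of $\rho$ was computed in \cite{ESW}, and the distance between $\rho_n$ and $\rho$ was estimated in \cite{EHV}.

Ernst, Viens and Yan \cite{EVY} proposed to test independence through the difference $\rho_n-\rho$. Their Theorems 1.1 and 1.2 treat standard Brownian motions and fractional Brownian motions (fBm) with Hurst parameter $H>1/2$. They show that $\rho_n-\rho$, centered and scaled by explicit functionals of the paths, yields a statistic $T_n$ that converges in distribution to a standard normal variable $N$. The test rejects when $|T_n|$ is large. These theorems give no bound on the error of the normal approximation, and they exclude $H<1/2$. We determine the error for all $H$:
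\[
\dtv(|T_n|,|N|)\asymp
\begin{cases}
n^{-2H},&0<H<1/2,\\
n^{-2},&H=1/2,\\
n^{-1},&1/2<H<1.
\end{cases}
\]
For $H<1/2$ the leading error comes from squared small-scale oscillations of the paths and is proportional to $\zeta(-4H)$. For $H>1/2$ it comes from the endpoints of the interval and is proportional to $\zeta(-2H-1)$. At $H=1/2$ both factors equal $\zeta(-2)=0$.

The closest later work we know of is by Boguslavskaya \cite[Section 6.5]{Bog}, who obtains the limit law and the limiting power of the discrete form of the test for Brownian motion. Mixed normal limits for Riemann sums of time integrals are classical for semimartingales \cite[Chapter 6]{JP}. Liu \cite{Liu} proved such limits, at the scale $n^{-H-1/2}$, for processes controlled by a rough fBm. Thus, for fBm with $H<1/2$, convergence of $T_n$ is to be expected from \cite{Liu}, and our contribution is the exact rate and the expansion. Zeta values are known to govern the mean square quadrature error of \emph{linear} functionals of a process \cite{Stein,Ben}.

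Another related line of work gives general bounds and expansions for mixed normal limits by Malliavin calculus \cite{NNP,NY}. We do not use those results. We split the path into a coarse part and a fine part, and condition on everything except one Gaussian coordinate of the fine part, along which $T_n$ is nearly affine. Studying a law by conditioning along lines is the idea of the stratification method \cite{DLS}. Here it reduces the problem to a precise calculation of moments.

The rest of this section states the results. Section \ref{sec:red} contains the conditioning argument. Sections \ref{sec:bm} and \ref{sec:fbm} treat standard and fractional Brownian motions. Section \ref{sec:ext} treats discrete observations and general Gaussian processes.

\subsection{Notation and main results}

Unless stated otherwise, $X$ is centered Gaussian with
\begin{equation}\label{model}
\E X(t)X(t')^\T=R_H(t,t')\Sigma,\quad R_H(t,t')=\tfrac12\big(|t|^{2H}+|t'|^{2H}-|t-t'|^{2H}\big),\quad
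\Sigma=\begin{pmatrix}1&r\\r&1\end{pmatrix},
\end{equation}
where $0<H<1$ and $|r|<1$. Constants may depend on $H$ and $r$. We write $\varphi$ for the density of $N$, and
\[
a=n^{-H-1/2},\qquad \gamma=\min(H,1/2),\qquad \sigma_H^2=-\zeta(-2H)>0,\qquad |y|_\Sigma^2=y^\T\Sigma y .
\]
Let $U_n$ be the sample covariance matrix, with divisor $n$, of $X(j/n)$, $0\le j<n$, and let
\[
U=\int_0^1YY^\T dt,\qquad V=\tfrac12\big(Y(0)Y(0)^\T-Y(1)Y(1)^\T\big),\qquad \Delta=Y(1)-Y(0).
\]
For a positive definite matrix $M$ put $F(M)=M_{12}/\sqrt{M_{11}M_{22}}$, so that $\rho=F(U)$ and $\rho_n=F(U_n)$. Gradients are symmetric matrices, with $dF=\tr(\nabla F\,dM)$. Define
\[
\sigma(M)^2=4\sigma_H^2\tr(\nabla F\,\Sigma\,\nabla F\,M)=\sigma_H^2\,\frac{(\det M)^2\tr(\Sigma M^{-1})}{(M_{11}M_{22})^2},\qquad
\Lambda=\frac{\nabla F}{\sigma},\qquad \theta=\tr(\Lambda\Sigma\Lambda\Sigma).
\]
In particular,
\begin{equation}\label{norm}
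4\sigma_H^2\tr\big(\Lambda(M)\Sigma\Lambda(M)M\big)=1 .
\end{equation}
The statistic of \cite{EVY} is
\[
T_n=\frac{\rho_n-\rho-n^{-1}\tr(\nabla F(U)V)}{a\,\sigma(U)} .
\]

\begin{theorem}\label{thm:bm}
Let $H=1/2$. There are constants $0<c<C<\infty$ such that, for all large $n$,
\[
cn^{-2}\le\dtv(|T_n|,|N|)\le Cn^{-2}.
\]
If $r=0$, the same bounds hold for $\dtv(T_n,N)$. For every $r$, $\dtv(T_n,N)=O(n^{-1})$.
\end{theorem}

\begin{theorem}\label{thm:fbm}
Let $H\ne1/2$. Put $\beta=\min(3H,H+\frac12,3-2H)$, so that $\beta>2\gamma$, and
\[
v=\begin{cases}
\zeta(-4H)\,\E\,\theta(U)<0,&H<1/2,\\[4pt]
\dfrac{4(2H+3)}{2H+1}\,\zeta(-2H-1)\,\E|\Lambda(U)Y(0)|_\Sigma^2>0,&H>1/2.
\end{cases}
\]
There is a constant $b$, equal to zero if $H<1/2$ or $r=0$, for which the following hold.
\begin{enumerate}
\item Uniformly over Borel sets $E\subset\mathbb R$,
\[
\Prob(T_n\in E)=\int_E\Big(1+b\,n^{H-3/2}x+\frac v2\,n^{-2\gamma}(x^2-1)\Big)\varphi(x)dx+O(n^{-\beta}).
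\]
\item $n^{2\gamma}\dtv(|T_n|,|N|)\to|v|/\sqrt{2\pi e}$.
\item If $b=0$, then $n^{2\gamma}\dtv(T_n,N)\to|v|/\sqrt{2\pi e}$. Otherwise $n^{3/2-H}\dtv(T_n,N)\to|b|/\sqrt{2\pi}$.
\end{enumerate}
\end{theorem}

The limit theorem itself needs much less than \eqref{model}. Let $w(\lambda)=\Gamma(2H+1)\sin(\pi H)|\lambda|^{-2H-1}$ be the spectral density of fBm.

\begin{theorem}\label{thm:gen}
Let $X$ be a continuous centered Gaussian process in $\mathbb R^2$ with
\[
\E X(t)X(t')^\T=\frac1{2\pi}\int_{\mathbb R}(e^{i\lambda t}-1)(e^{-i\lambda t'}-1)f(\lambda)d\lambda,
\]
where $f$ is Hermitian and nonnegative definite. Suppose that, for some $H\in(0,1)$, $f(\lambda)/w(\lambda)\to\Sigma+i\Sigma'$ as $\lambda\to+\infty$, with real matrices $\Sigma\neq0$ and $\Sigma'$.
\begin{enumerate}
\item If $\mathcal W$ is a Brownian motion with covariance matrix $\Sigma$, independent of $X$, then
\[
\Big(\frac{U_n-U-V/n}{a},X\Big)\to\Big(\sigma_H\int_0^1(Y\,d\mathcal W^\T+d\mathcal W\,Y^\T),X\Big)\quad\text{in distribution.}
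\]
\item If $\det U>0$ almost surely and $T_n$ is defined with this $\Sigma$, then $(T_n,X)\to(N,X)$ in distribution, with $N$ independent of $X$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{thm:gen} contains Theorems 1.1 and 1.2 of \cite{EVY}, and so evaluates the constant $\sigma_H$ that is given there as an integral. It also covers two fBms with different Hurst parameters ($H$ being the smaller one), sums of independent fBms, and fractional Ornstein--Uhlenbeck processes. For $H>1/2$, the constant $b$ is given in \eqref{b}. We do not decide whether it vanishes at any $r\ne0$. It has no effect on $|T_n|$.
\end{remark}

\subsection{Discrete version of the results}

Define $V_n$ as $V$, with $\bar X$ replaced by $n^{-1}\sum_{j<n}X(j/n)$. The statistic of \cite[Section 1.2]{EVY} is
\[
T_n^d=\frac{\rho_n-\rho_{2n}-(2n)^{-1}\tr(\nabla F(U_n)V_n)}{a\sqrt{1-2^{-2H-1}}\,\sigma(U_n)} .
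\]

\begin{proposition}\label{prop:disc}
Theorems \ref{thm:bm} and \ref{thm:fbm} hold for $T_n^d$, with another constant $b$ (again zero if $H<1/2$ or $r=0$), and with $v$ multiplied by
\[
\frac{1-2^{-4H-1}}{1-2^{-2H-1}}\quad\text{if }H<\tfrac12,\qquad
\frac{2H+1}{2H+3}\cdot\frac{1-2^{-2H-2}}{1-2^{-2H-1}}\quad\text{if }H>\tfrac12 .
\]
\end{proposition}

\subsection{Hypothesis testing}

Consider the test that rejects a given value of $r$, such as $r=0$, when $|T_n|>z$ for a fixed $z>0$. For $H\ne1/2$ its true level is
\[
\Prob(|N|>z)+v\,z\varphi(z)\,n^{-2\gamma}+O(n^{-\beta}).
\]
For large $n$ this is below the nominal level if $H<1/2$, and above it if $H>1/2$. Replacing $z$ by $z(1+vn^{-2\gamma}/2)$ reduces the error to $O(n^{-\beta})$. For Brownian motions the error is $O(n^{-2})$ without correction. These statements concern calibration. For the limited power of the test, see \cite{Bog}.

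\section{Reduction to a single Gaussian variable}\label{sec:red}

\subsection{Conventions and negative moments}

We write $\xi_n=O_*(\delta_n)$ if $\limsup_n\|\xi_n\|_{L^p}/\delta_n<\infty$ for every $p<\infty$. Events are \emph{negligible} if their probabilities are $O(n^{-p})$ for every $p$. All $L^p$ norms of a Gaussian polynomial of fixed degree are equivalent \cite[Chapter 5]{Jan}. For such polynomials a second moment bound, conditional or not, therefore gives an $O_*$ bound.

A smooth function of positive definite matrices and of further Euclidean variables is \emph{tame} if each of its derivatives, including that of order zero, is bounded by a polynomial in the norms of the arguments and of the inverses of the matrices. The functions $F$, $\sigma^{\pm1}$, $\Lambda$ and $\theta$ are tame. The least eigenvalue $\lambda_{\min}$ is concave. Hence, if these norms are $O_*(1)$ at two random points at distance $O_*(\delta_n)$, the Taylor expansion of order $j$ of a tame function has remainder $O_*(\delta_n^{j+1})$.

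The \emph{time reversal} $t\mapsto X(1-t)-X(1)$ has the same law as $X$. It preserves $U$ and changes the signs of $V$ and $\Delta$. If $r=0$, then $X_2\mapsto-X_2$ also preserves the law of $X$, and shows that $T_n$ is symmetric.

Let $\tau_n$ be the trapezoidal measure, with mass $1/n$ at $j/n$ for $0<j<n$ and mass $1/(2n)$ at $0$ and $1$. The measure defining $U_n$ is $\tau_n+(\delta_0-\delta_1)/(2n)$.

\begin{lemma}\label{lem:neg}
$U_n^{-1}=O_*(1)$, and $U^{-1}$ has all moments.
\end{lemma}

\begin{proof}
Fix $p$ and an integer $m>2p+1$, and let $\ell=\lfloor n/(m+1)\rfloor$. For $0\le i<\ell$, let $G_i$ be the sum of $yy^\T$ over the $m$ increments $y$ of $X$ between the points $(i+j\ell)/n$, $0\le j\le m$. Each grid point is used in at most two increments, so $\sum_iG_i\le4nU_n$. By convexity,
\[
\E\lambda_{\min}(U_n)^{-p}\le(4n/\ell)^p\,\E\lambda_{\min}(G_0)^{-p}.
\]
The matrix $G_0$ has the law of $(\ell/n)^{2H}\Sigma^{1/2}\Xi^\T C_m\Xi\Sigma^{1/2}$, where $\Xi$ is an $m\times2$ standard Gaussian matrix and $C_m$ is the nonsingular covariance matrix of $m$ unit increments of fBm. The density of the least eigenvalue of the Wishart matrix $\Xi^\T\Xi$ is $O(x^{(m-3)/2})$ at zero. The right side is therefore bounded in $n$. Fatou's lemma gives the claim for $U$.
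\end{proof}

\subsection{Expansion of the law}

\begin{lemma}\label{lem:1d}
Let $\varepsilon$ be smooth, with $|\varepsilon'|\le1/2$ and $|\varepsilon^{(j)}(x)|\le\delta(1+x^2)$ for $0\le j\le m+1$, where $\delta\le1$. Then the density of $N+\varepsilon(N)$ is within $C_m\delta^m$ of $\sum_{l<m}(-1)^l(\varepsilon^l\varphi)^{(l)}/l!$ in $L^1(\mathbb R)$.
\end{lemma}

\begin{proof}
For $u\in C_c^\infty$, apply Taylor's formula on $[0,1]$ to $t\mapsto\int u(x+t\varepsilon(x))\varphi(x)dx$. After integration by parts, the terms of order $l<m$ give the stated sum. The $m$th derivative is
\[
\int\varepsilon^m\varphi\cdot\big((1+t\varepsilon')^{-1}\partial_x\big)^m\big[u(x+t\varepsilon(x))\big]dx,
\]
and $m$ integrations by parts bound it by $C_m\delta^m\|u\|_\infty$.
\end{proof}

None of our statistics changes if a constant vector is added to $X$. Suppose that, up to such a constant, $X=X^\flat+X^\sharp$, where the summands depend on $n$, are independent and centered Gaussian, and have supremum norms $O_*(1)$ on $[0,1]$. Write $\E^\flat$ for conditional expectation given $X^\flat$. Let $L$ be a linear functional of $X^\sharp$ with coefficients determined by $X^\flat$, and assume that
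\begin{equation}\label{hyp}
s^2:=\E^\flat L^2=1+O_*(n^{-2\gamma}),\qquad \sup_t|\E^\flat[X^\sharp(t)L]|=O_*(a),\qquad T_n=L+O_*(n^{-\gamma}).
\end{equation}
On $\{s\ge1/2\}$ put $N=L/s$ and $h(t)=\E^\flat[X^\sharp(t)N]$. On the negligible complement, let $N$ be an auxiliary standard normal variable and $h=0$. By Gaussian regression given $X^\flat$, the variable $N$ is standard normal and independent of the $\sigma$-field $\mathcal G$ generated by $X^\flat$ and $X^\sharp-Nh$.

Fix a smooth even function $\chi$ with $\mathbf 1_{[-1/2,1/2]}\le\chi\le\mathbf 1_{[-1,1]}$.

\begin{proposition}\label{prop:red}
Under \eqref{hyp} there are $\mathcal G$-measurable variables $S_0,S_1=O_*(n^{-\gamma})$ and $S_j=O_*(a^{j-1})$, $j\ge2$, with the following property. For all $d,m\ge1$, the polynomial $P_d(x)=\sum_{j\le d}S_jx^j$ satisfies
\begin{equation}\label{poly}
T_n=N+P_d(N)+O_*(a^d),
\end{equation}
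and the law of $T_n$ is within $O(a^d+n^{-m\gamma})$, in total variation, of the signed density
\begin{equation}\label{dens}
\sum_{l<m}\frac{(-1)^l}{l!}\,\E\,(P_d^l\varphi)^{(l)} .
\end{equation}
\end{proposition}

\begin{proof}
Put $X^x=X^\flat+X^\sharp+(x-N)h$, which is $\mathcal G$-measurable for fixed $x$. Let $\Omega_n\in\mathcal G$ be the event that $\|h\|_\infty\le a^{3/4}$, $\|X^0\|_\infty\le a^{-1/8}$ and $U(X^0),U_n(X^0)\ge a^{1/8}I$. These two matrices differ from $U,U_n$ by $O_*(a)$, so $\Omega_n^c$ is negligible by Lemma \ref{lem:neg}. On $\Omega_n$, for large $n$ and $|x|\le2\log n$,
\[
\tfrac12U(X^0)\le U(X^x)\le2U(X^0),
\]
and likewise for $U_n$. Take $x=N$ on the event $\{|N|\le1\}$, which is independent of $\mathcal G$. It follows that on $\Omega_n$ the inverses of all these matrices are bounded by a single $O_*(1)$ variable.

Let $\psi(x)=T_n(X^x)$ on $\Omega_n$, and $\psi(x)=x$ otherwise. Now $aT_n$ is a tame function of $(U,U_n,V)$. Along $X^x$, these arguments are quadratic polynomials in $ax$ with $O_*(1)$ coefficients. Hence
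\begin{equation}\label{psi}
\sup_{|x|\le2\log n}|\psi^{(j)}(x)|=O_*(a^{j-1}),\qquad j\ge0 .
\end{equation}
Let $S_j$ be the Taylor coefficients of $\psi(x)-x$ at zero. Outside a negligible event, $|N|\le\log n$ and $T_n=\psi(N)$. This proves \eqref{poly}. Its case $d=1$ and \eqref{hyp} give $S_0+S_1N=O_*(n^{-\gamma})$, whence $S_0,S_1=O_*(n^{-\gamma})$ by independence.

Apply Lemma \ref{lem:1d}, conditionally on $\mathcal G$, to $\varepsilon(x)=(\psi(x)-x)\chi(x/(2\log n))$. Outside a negligible event in $\mathcal G$, its assumptions hold with $\delta=O_*(n^{-\gamma})$. By \eqref{psi}, the derivatives of $\varepsilon-P_d$ of orders $0$ to $m$ are bounded by $O_*(a^d)(1+|x|)^{d+1}$ for $|x|\le\log n$. The region $|x|>\log n$ contributes less than any power of $1/n$. We may thus replace $\varepsilon$ by $P_d$ at a cost $O(a^d)$.
\end{proof}

\section{Results on standard Brownian motions}\label{sec:bm}

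In this section $H=1/2$, $a=1/n$ and $\sigma_H^2=1/12$.

\subsection{Representation through Brownian bridges}

Let $X^\flat$ be the piecewise linear interpolation of $X$ on the grid. Then $X^\sharp=X-X^\flat$ consists of independent Brownian bridges and is independent of $X^\flat$. Put $Y^\flat=X^\flat-\bar X^\flat$ and $U^\flat=\int Y^\flat Y^{\flat\T}d\tau_n$, and define $V^\flat$ as $V$ with $Y^\flat$ in place of $Y$. We have $\int Y^\flat d\tau_n=0$ and $U^\flat\ge U_n/2$. A \emph{weight} is a tame function of $(U^\flat,Y^\flat(0),Y^\flat(1))$. In this section $F,\sigma,\Lambda,\theta$ and their derivatives are evaluated at $U^\flat$ unless stated otherwise.

Let $K$ be the sum of $yy^\T$ over the $n$ grid increments $y$ of $X$, and set
\[
Z'=-n\int_0^1(Y^\flat X^{\sharp\T}+X^\sharp Y^{\flat\T})dt,\quad
Z''=\frac{K-\Sigma}6-\Big(n\int_0^1X^\sharp X^{\sharp\T}dt-\frac\Sigma6\Big),\quad \xi=-n\bar X^\sharp .
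\]
Both parts of $Z''$ are sums of $n$ independent centered terms of size $1/n$, so $Z''=O_*(n^{-1/2})$.

If $\mathsf b$ is a standard Brownian bridge, then $\int\mathsf b$ and $\int(x-\frac12)\mathsf b(x)dx$ are independent with variances $1/12$ and $1/720$, and $\Var\int\mathsf b^2=1/45$. Consequently, for a continuous $f$ that is affine on each cell and has increments $\delta_jf$,
\begin{align}
\Var\Big(n\int_0^1f^\T X^\sharp dt\Big)&=\frac1{12}\int|f|_\Sigma^2d\tau_n-\frac7{360n}\sum_j|\delta_jf|_\Sigma^2,\label{bvar}\\
\E\Big[X^\sharp(t)\;n\int_0^1f^\T X^\sharp dt'\Big]&=\frac{\{nt\}(1-\{nt\})}{2n}\,\Sigma f(t)+O\Big(\frac{|\delta_jf|}n\Big)\quad\text{on cell }j,\label{bcov}
\end{align}
where $\{\cdot\}$ is the fractional part. In particular $Z',\xi=O_*(1)$. With $Z=Z'+Z''$, expanding the squares gives
\[
U=U^\flat-\frac Zn-\frac{\xi\xi^\T}{n^2},\qquad
U_n=U^\flat+\frac{V^\flat}n-\frac{\Delta\Delta^\T}{4n^2},\qquad
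V=V^\flat-\frac{\Delta\xi^\T+\xi\Delta^\T}{2n}.
\]
Taylor's formula at $U^\flat$ now yields
\begin{equation}\label{bexp}
T_n=L+Q+n^{-1}(A_0+A_1+A_2)+O_*(n^{-2}),
\end{equation}
where $L=\tr(\Lambda Z')$, $Q=\tr(\Lambda Z'')$ and
\begin{gather*}
A_0=\frac{F''[V^\flat,V^\flat]}{2\sigma}-\frac{\Delta^\T\Lambda\Delta}4,\qquad
A_1=\frac{F''[V^\flat,Z]}{\sigma}+\Delta^\T\Lambda\xi,\\
A_2=\xi^\T\Lambda\xi-\frac{F''[Z,Z]}{2\sigma}+\tr(\Lambda Z)\tr(Z\,\nabla\log\sigma).
\end{gather*}
By \eqref{norm} and \eqref{bvar} with $f=2\Lambda Y^\flat$,
\begin{equation}\label{bs}
s^2=\E^\flat L^2=1-\frac7{90n}\tr(\Lambda\Sigma\Lambda K).
\end{equation}
Together with \eqref{bcov} and \eqref{bexp}, this verifies \eqref{hyp}.

\subsection{Cancellation in the second moment}

\begin{lemma}\label{lem:bw}
Let $W$ be a weight, and let $\Pi$ be either $1$ or a product of two entries of $(Z',\xi)$. Then
\begin{gather}
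\E[W(K-\Sigma)]=O(n^{-1}),\qquad \E[W\Pi Z'']=O(n^{-1}),\label{bw1}\\
\E[W(K-\Sigma)_{ij}(K-\Sigma)_{lm}]=n^{-1}(\Sigma_{il}\Sigma_{jm}+\Sigma_{im}\Sigma_{jl})\E W+O(n^{-2}).\label{bw2}
\end{gather}
\end{lemma}

\begin{proof}
Let $\partial_{ij}$ denote the derivative at $t=0$ along $X^\flat\mapsto(I+t\Sigma e_ie_j^\T)X^\flat$. It maps weights to weights, and $\partial_{ij}K_{lm}=\Sigma_{il}K_{jm}+\Sigma_{im}K_{jl}$. Gaussian integration by parts in each increment, summed over the cells, gives
\[
\E[W(K-\Sigma)_{ij}]=n^{-1}\E\,\partial_{ij}W .
\]
To justify this, replace $U^\flat$ by $U^\flat+\epsilon I$ and let $\epsilon\downarrow0$, using Lemma \ref{lem:neg}. The first bound follows. The same identity applied to $W(K-\Sigma)_{lm}$ then gives \eqref{bw2}.

By \eqref{bvar}, $\E^\flat\Pi$ is an affine function of $U^\flat$ plus $O_*(n^{-1})$. Thus the first part of $Z''$ contributes $O(n^{-1})$ to $\E[W\Pi Z'']$. The second part is conditionally centered, which settles $\Pi=1$. Its conditional covariance with $\Pi=\ell_1\ell_2$ is $n\int(c_1c_2^\T+c_2c_1^\T)dt$, where $c_i(t)=\E^\flat[\ell_iX^\sharp(t)]=O_*(n^{-1})$ by \eqref{bcov}. This is $O_*(n^{-1})$.
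\end{proof}

\begin{lemma}\label{lem:b2}
$\E T_n^2=1+O(n^{-2})$.
\end{lemma}

\begin{proof}
The symmetry $X^\sharp\mapsto-X^\sharp$ gives $\E LQ=0$. By \eqref{bs} and Lemma \ref{lem:bw},
\[
\E L^2=1-\frac{7}{90n}\E\theta+O(n^{-2}),\qquad
\E Q^2=\Big(\frac1{18}+\frac1{45}\Big)\frac{\E\theta}n+O(n^{-2}).
\]
The terms of order $1/n$ cancel. Time reversal preserves $L+Q$ and changes the sign of $A_1$, so $\E(L+Q)A_1=0$.

Finally, $(L+Q)(A_0+A_2)$ is a sum of monomials of degree one or three in $(Z',Z'',\xi)$, with weights as coefficients. Those without $Z''$ are odd in $X^\sharp$ and have mean zero. Those linear in $Z''$ have mean $O(n^{-1})$ by \eqref{bw1}. The others are $O_*(n^{-1})$. Squaring \eqref{bexp} completes the proof.
\end{proof}

\subsection{Total variation bounds: Proof of Theorem \ref{thm:bm}}

For a positive definite $M$, with all functions evaluated at $M$, define
\[
J=\frac{\Sigma\Lambda M+M\Lambda\Sigma}6,\qquad
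\omega(M)=\tr(J\,\nabla\log\sigma)-\frac{F''[J,J]}{2\sigma}-\frac{\tr(\Lambda\Sigma\Lambda M\Lambda\Sigma)}{30}.
\]

\begin{lemma}\label{lem:bS}
In Proposition \ref{prop:red}, $S_0=Q+O_*(n^{-1})$, $S_1=O_*(n^{-1})$ and $nS_2=\omega(U^\flat)+O_*(n^{-1/2})$. Moreover, $\liminf n^2\E S_2^2>0$.
\end{lemma}

\begin{proof}
Replacing $Z$ by $Z'$ in $A_1$ and $A_2$ changes \eqref{bexp} by $O_*(n^{-3/2})$. Substitute $X^\sharp=(X^\sharp-Nh)+Nh$ in the result. We obtain a quadratic polynomial in $N$ with $\mathcal G$-measurable coefficients. By \eqref{poly}, these coefficients are $S_0,1+S_1,S_2$ up to $O_*(n^{-3/2})$.

The term $L$ contributes $sN$. In $Q$, the coefficients of $N$ and $N^2$ are $-2n\int h^\T\Lambda(X^\sharp-Nh)dt$ and $-n\int h^\T\Lambda h\,dt$. Both are $O_*(n^{-1})$, because the bridges are independent and $\|h\|_\infty=O_*(n^{-1})$. This proves the first two claims. By \eqref{bvar} and \eqref{bcov}, up to $O_*(n^{-1/2})$,
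\[
\E^\flat[Z'N]=J(U^\flat),\qquad \E^\flat[\xi N]=0,\qquad n^2\int_0^1hh^\T dt=\tfrac1{30}\Sigma\Lambda U^\flat\Lambda\Sigma .
\]
Since $\tr(\Lambda J)=1$, the coefficients of $N^2$ in $nQ$ and $A_2$ add up to $\omega(U^\flat)+O_*(n^{-1/2})$.

Next we show that $\omega\not\equiv0$. Let $M$ have eigenvectors $(1,\pm1)^\T$ and eigenvalues $\lambda_\pm$. Then $\Sigma,\Lambda,J$ have the same eigenvectors, and
\[
F=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-},\qquad
\sigma^2=\frac{4\lambda_+\lambda_-\big((1+r)\lambda_-+(1-r)\lambda_+\big)}{3(\lambda_++\lambda_-)^4}.
\]
Take $\lambda_+=1$ and $\lambda_-=\lambda\downarrow0$. The eigenvalues of $\Lambda$ and $J$ satisfy
\[
\Lambda_-\sim-\sqrt{\frac3{(1-r)\lambda}},\qquad J_-\sim-\sqrt{\frac{(1-r)\lambda}3},\qquad \Lambda_+,J_+=O(\sqrt\lambda).
\]
Hence $\sqrt{\lambda/(1-r)}\;\omega(M)\to-\sqrt3/6+\sqrt3/10\ne0$. The law of $U$ has full support among positive definite matrices, because Wiener measure has full support. Since $U^\flat\to U$ almost surely, Fatou's lemma gives $\liminf n^2\E S_2^2\ge\E\omega(U)^2>0$.
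\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bm}]
By Lemma \ref{lem:bS} and \eqref{bw1},
\[
\E S_0=O(n^{-1}),\qquad \E S_0S_2=n^{-1}\E[Q\,\omega(U^\flat)]+O(n^{-2})=O(n^{-2}).
\]
By \eqref{poly} with $d=2$, $\E T_n^2=1+\E(2S_1+S_0^2)+2\E S_0S_2+O(n^{-2})$. Lemma \ref{lem:b2} therefore gives $\E(2S_1+S_0^2)=O(n^{-2})$.

Use \eqref{dens} with $d=3$ and $m=5$, so that the error is $O(n^{-5/2})$. A product $S_{j_1}\cdots S_{j_l}$ occurs with the function $(-1)^l(x^{j_1+\dots+j_l}\varphi)^{(l)}$. This function is $\varphi$ times a monic polynomial of degree $\sum_i(j_i+1)$, which is even or odd according to its degree. The law of $|T_n|$ sees only the even terms.

The orders of $S_0,S_1,S_2,S_3$ are $n^{-1/2},n^{-1},n^{-1},n^{-2}$. The products of even degree and of order larger than $n^{-2}$ are $S_1$, $S_0^2$ and $S_0S_2$. They contribute
\[
\E(S_1+S_0^2/2)\,\varphi''+\E[S_0S_2]\,(x^2\varphi)'',
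\]
and both coefficients are $O(n^{-2})$. Among the products of order $n^{-2}$, only $S_2^2$ has degree six or more. Hence the even part of the law of $T_n$ is within $O(n^{-5/2})$ of $(1+p_n)\varphi$. Here $p_n$ is a polynomial of degree at most six, its coefficients are $O(n^{-2})$, and its coefficient of $x^6$ is $\E S_2^2/2\ge cn^{-2}$. All norms on these polynomials are equivalent, so $\|p_n\varphi\|_{L^1}\asymp n^{-2}$.

This proves the bounds for $|T_n|$, and by symmetry for $T_n$ when $r=0$. For general $r$, all terms of \eqref{dens} with $l\ge1$ are $O(n^{-1})$.
\end{proof}

\section{Results on fractional Brownian motions}\label{sec:fbm}

Bridges are no longer independent, so we split the path by frequency. Several letters of Section \ref{sec:bm} receive new but parallel meanings. Subsection \ref{ss:rep} is valid for all $H\in(0,1)$.

\subsection{Representation through low and high frequencies}\label{ss:rep}

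Write $\hat u(\lambda)=\int u(x)e^{-i\lambda x}dx$ and define $k$ by $\hat k=(1-\chi)w$. All derivatives of $\hat k$ are integrable, so $k$ is continuous, even and rapidly decreasing. Let $X^\sharp$ be stationary with covariance $n^{-2H}k(nt)\Sigma$, that is, with spectral density $(1-\chi(\lambda/n))w(\lambda)\Sigma$. Let $X^\flat$ be independent of $X^\sharp$, with $X^\flat(0)=0$, stationary increments and spectral density $\chi(\lambda/n)w(\lambda)\Sigma$. We may take $X=X^\flat+X^\sharp-X^\sharp(0)$. Since $X^\flat=\E^\flat X$, both parts have supremum norms $O_*(1)$ on $[0,1]$.

The paths of $X^\flat$ on $\mathbb R$ have polynomial growth and Fourier transform supported in $[-n,n]$. An increment of $X^\flat$ over a time $t$ has covariance $n^{-2H}q(nt)\Sigma$, where
\begin{equation}\label{q}
q(x)=|x|^{2H}-2k(0)+2k(x)\le|x|^{2H}.
\end{equation}

\subsubsection{Quadrature identities}

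Put $\nu_n=\tau_n-dt$ on $[0,1]$. For an even, continuous, rapidly decreasing $u$, let
\[
p_u(x)=\sum_{j\in\mathbb Z}u(x-j)-\int_{\mathbb R}u,\qquad \mathcal S(u)=p_u(0).
\]
The function $p_u$ has period one and mean zero. Extending $\nu_n$ periodically to the line gives, for $t\in[0,1]$,
\begin{equation}\label{per}
n\int u(n(t-t'))\nu_n(dt')=p_u(nt)-e_u(nt)-e_u(n-nt),
\end{equation}
where $e_u(x)=\frac12u(x)+\sum_{j\ge1}u(x+j)-\int_x^\infty u$ decreases rapidly on $[0,\infty)$. Moreover,
\begin{equation}\label{pnu}
p_u(nt)\nu_n(dt)=\mathcal S(u)\tau_n(dt)-p_u(nt)dt,
\end{equation}
and therefore
\begin{equation}\label{double}
n\iint u(n(t-t'))\nu_n(dt)\nu_n(dt')=\mathcal S(u)+O(n^{-1}).
\end{equation}
By Poisson summation, $\mathcal S(u)=\sum_{m\ne0}\hat u(2\pi m)$ whenever the series converges absolutely. For $0<\alpha<2$, the Fourier transform of $|x|^\alpha$ away from zero is $-2\Gamma(\alpha+1)\sin(\pi\alpha/2)|\lambda|^{-\alpha-1}$. The functional equation of $\zeta$ thus reads
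\begin{equation}\label{zeta}
\sum_{m\ne0}\widehat{|x|^\alpha}(2\pi m)=2\zeta(-\alpha).
\end{equation}
Taking $\alpha=2H$ gives $\mathcal S(k)=\sigma_H^2$.

\begin{lemma}\label{lem:band}
There is an odd Schwartz function $\kappa$ with $\int y\kappa(y)dy=1/12$ such that
\[
\int f\,d\nu_n=\frac1n\int_{\mathbb R}\kappa(y)\big(f(1+y/n)-f(y/n)\big)dy
\]
for every $f$ of polynomial growth whose Fourier transform is supported in $[-2n,2n]$. The same identity holds for $p_k(nt)dt$ in place of $\nu_n$, with another odd Schwartz function.
\end{lemma}

\begin{proof}
The two measures have Fourier series $\sum_{m\ne0}\varpi_me^{2\pi imnt}$, with $\varpi_m=1$ and $\varpi_m=w(2\pi m)$ respectively. The integral of $e^{i\lambda t}$ over $[0,1]$ against either of them is
\[
\frac{e^{i\lambda}-1}n\,\Psi(\lambda/n),\qquad \Psi(x)=\sum_{m\ge1}\frac{2ix\,\varpi_m}{4\pi^2m^2-x^2},\quad|x|<2\pi .
\]
Choose $\kappa$ with $\int\kappa(y)e^{ixy}dy=\Psi(x)\chi(x/6)$. For $\nu_n$ we have $\Psi'(0)=i/12$. The difference of the two sides of the identity is the integral of $f$ against a rapidly decreasing measure whose Fourier transform vanishes on $[-3n,3n]$. It is therefore zero.
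\end{proof}

Put $Y^\flat=X^\flat-\bar X^\flat$. The lemma applies to every entry $f$ of $Y^\flat$ or $Y^\flat Y^{\flat\T}$. Since $\int\kappa=0$, only increments of $f$ matter, and \eqref{q} gives
\begin{equation}\label{low}
\int f\,d\nu_n=O_*(n^{-1-H}),\qquad \int_0^1f(t)p_k(nt)dt=O_*(n^{-1-H}).
\end{equation}
For the high frequencies, note that $\sup_t\int|k(n(t-t'))|\,|\nu_n|(dt')\le C/n$. If $\mathfrak m$ is $\nu_n$ or Lebesgue measure on $[0,1]$ and $f$ is deterministic, it follows that
\begin{equation}\label{high}
\Var\int f^\T X^\sharp d\mathfrak m\le Ca^2\|f\|_\infty^2,\qquad
\Var\int X_i^\sharp X_j^\sharp d\mathfrak m\le Ca^2n^{-2H}.
\end{equation}
Also $\E\int X^\sharp X^{\sharp\T}d\nu_n=0$, by stationarity.

\subsubsection{Expansion of the statistic}

Let $Z_n=a^{-1}\int YY^\T d\nu_n$ and $\xi_n=a^{-1}\int Y\,d\nu_n$. Since $Y=Y^\flat+X^\sharp-\bar X^\sharp$, both are $O_*(1)$ by \eqref{low} and \eqref{high}. We have the identity
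\begin{equation}\label{Un}
U_n-U=\frac Vn+aZ_n-\Big(a\xi_n-\frac\Delta{2n}\Big)\Big(a\xi_n-\frac\Delta{2n}\Big)^\T .
\end{equation}
Expand $F$ to second order at $U$. As $a^{-1}(a+n^{-1})^3=O(a)$,
\begin{equation}\label{fexp}
T_n=\tr(\Lambda(U)Z_n)+n^{H-3/2}A_0+n^{-1}A_1+O_*(a),
\end{equation}
where, with all functions evaluated at $U$,
\[
A_0=\frac{F''[V,V]}{2\sigma}-\frac{\Delta^\T\Lambda\Delta}4,\qquad A_1=\frac{F''[V,Z_n]}\sigma+\Delta^\T\Lambda\xi_n .
\]
Time reversal preserves $Z_n$ and $\xi_n$, so
\begin{equation}\label{rev}
\E A_1=\E[A_1\tr(\Lambda(U)Z_n)]=0 .
\end{equation}

Now define
\begin{equation}\label{Uflat}
U^\flat=\E^\flat U=\int_0^1Y^\flat Y^{\flat\T}dt+\big(n^{-2H}k(0)+O(a^2)\big)\Sigma .
\end{equation}
The coefficient of $\Sigma$ is deterministic and positive. By \eqref{high}, $U-U^\flat=O_*(a)$. By Jensen's inequality, $(U^\flat)^{-1}=O_*(1)$. Weights are again tame functions of $(U^\flat,Y^\flat(0),Y^\flat(1))$. Write $\Lambda^\flat=\Lambda(U^\flat)$, $\theta^\flat=\theta(U^\flat)$ and $g=2\Lambda^\flat Y^\flat$. Since $\bar X^\sharp=O_*(a)$,
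\begin{equation}\label{LBQ}
\tr(\Lambda(U)Z_n)=B+L+Q+O_*(a),
\end{equation}
where
\[
B=\frac1a\int Y^{\flat\T}\Lambda^\flat Y^\flat d\nu_n,\qquad
L=\frac1a\int g^\T X^\sharp d\nu_n,\qquad
Q=\frac1a\int X^{\sharp\T}\Lambda^\flat X^\sharp d\nu_n .
\]
These terms are $O_*(n^{-1/2})$, $O_*(1)$ and $O_*(n^{-H})$. Given $X^\flat$, they lie in the Wiener chaoses of orders $0$, $1$ and $2$, and so are orthogonal. Finally, $Y(t)-Y^\flat(t)=O_*(n^{-H})$ and $n^{-3/2}\le a$. Thus $A_0$ may be replaced in \eqref{fexp} by the corresponding weight $A_0^\flat$.

\subsection{The first two moments}

From now on $H\ne1/2$.

\begin{lemma}\label{lem:s}
There is a constant $c_1$, depending only on $k$, such that $s^2=\E^\flat L^2$ satisfies
\[
s^2=1-4\sigma_H^2k(0)\,\theta^\flat n^{-2H}-G_n+\frac{c_1}n\big(|g(0)|_\Sigma^2+|g(1)|_\Sigma^2\big)+O_*(n^{-1-H}),
\]
where
\[
G_n=\frac n2\iint|g(t)-g(t')|_\Sigma^2\,k(n(t-t'))\nu_n(dt)\nu_n(dt')=O_*(n^{-2H}).
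\]
\end{lemma}

\begin{proof}
We have $s^2=n\iint g(t)^\T\Sigma g(t')k(n(t-t'))\nu_n(dt)\nu_n(dt')$. Polarization and \eqref{per} give
\[
s^2+G_n=\int|g(t)|_\Sigma^2\big(p_k(nt)-e_k(nt)-e_k(n-nt)\big)\nu_n(dt).
\]
By \eqref{pnu} and \eqref{low}, the term with $p_k$ is $\sigma_H^2\int_0^1|g|_\Sigma^2dt+O_*(n^{-1-H})$. By \eqref{norm} and \eqref{Uflat},
\[
\sigma_H^2\int_0^1|g|_\Sigma^2dt=1-4\sigma_H^2k(0)\theta^\flat n^{-2H}+O_*(a^2).
\]
The estimate $\|g(t)-g(t')\|_{L^p}\le C_p|t-t'|^H$ gives the bound on $G_n$. It also lets us replace $g(t)$ by $g(0)$ or $g(1)$ in the terms with $e_k$, at a cost $O_*(n^{-1-H})$. Lastly, $-n\int e_k(nt)\nu_n(dt)$ converges to a constant $c_1$ faster than any power of $1/n$.
\end{proof}

We use Gaussian integration by parts in the following form. Let $\eta,\eta'$ be centered and jointly Gaussian with $X^\flat$, and put $c_\eta(t)=\E[\eta X^\flat(t)]$. For a weight $W$, viewed as a function of $X^\flat\in C([0,1],\mathbb R^2)$,
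\begin{equation}\label{ibp}
\E[W\eta]=\E\,DW[c_\eta],\qquad \E[W\eta\eta']=\E W\,\E[\eta\eta']+\E\,D^2W[c_\eta,c_{\eta'}].
\end{equation}
This is legitimate because, for fixed $n$, $U^\flat$ is bounded below, so the derivatives of $W$ grow polynomially. The operator norms of $DW$ and $D^2W$ are $O_*(1)$.

For $H>1/2$ let $\mathbf g_j^t(X)=2(\Lambda(U)Y(t))_j$, and define
\begin{equation}\label{b}
b=\E A_0+b',\qquad
b'=\frac1{12}\sum_{j=1}^2\E\Big(D\mathbf g_j^1\big[\partial_1R_H(1,\cdot)\Sigma e_j\big]-D\mathbf g_j^0\big[\partial_1R_H(0,\cdot)\Sigma e_j\big]\Big).
\end{equation}
For $H<1/2$ set $b=0$.

\begin{lemma}\label{lem:B}
If $H<1/2$, then $\E B=O(a)$. If $H>1/2$, then $\E B=b'n^{H-3/2}+O(a)$, $\E[WB]=O(n^{H-3/2})$ for every weight $W$, and
\[
\E B^2=\frac{c_2}n\,\E\big(|g(0)|_\Sigma^2+|g(1)|_\Sigma^2\big)+O(a+n^{2H-3}),\qquad
c_2=-\frac12\iint\kappa(y)\kappa(z)q(y-z)dydz .
\]
\end{lemma}

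\begin{proof}
For $t\in\{0,1\}$ put $\eta_t=(an)^{-1}\int\kappa(y)X^\flat(t+y/n)dy$. In Lemma \ref{lem:band}, expand the quadratic function $Y^{\flat\T}\Lambda^\flat Y^\flat$ about its value at each endpoint. Since $(an)^{-1}n^{-2H}=a$,
\[
B=g(1)^\T\eta_1-g(0)^\T\eta_0+O_*(a).
\]
The covariance matrix of $\eta_t$ is $c_2\Sigma/n$. The cross-covariance of $\eta_0$ and $\eta_1$ is
\[
-\frac\Sigma{2n}\iint\kappa(y)\kappa(z)q(n+y-z)dydz=O(n^{2H-3}),
\]
by \eqref{q}, Taylor's formula and $\int\kappa=0$.

By \eqref{q} again, the covariance function of $X^\flat$ is $R_H\Sigma+O(n^{-2H})$, uniformly. For $H<1/2$, $R_H$ is $2H$-H\"older. For $H>1/2$, $\partial_1R_H$ is $(2H-1)$-H\"older. Hence, uniformly in $t'\in[0,1]$,
\[
\E[X^\flat(t')\eta_t^\T]=\begin{cases}O(a),&H<1/2,\\ \frac1{12}n^{H-3/2}\partial_1R_H(t,t')\Sigma+O(a),&H>1/2.\end{cases}
\]
All the claims now follow from \eqref{ibp}. In the formula for $\E B$, replacing $(U^\flat,Y^\flat)$ by $(U,Y)$ in the derivative of $g$ costs $O(n^{H-3/2}n^{-H})=O(a)$.
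\end{proof}

\begin{proposition}\label{prop:mom}
$\E T_n=b\,n^{H-3/2}+O(a)$ and $\E T_n^2=1+v\,n^{-2\gamma}+O(n^{-\beta})$.
\end{proposition}

\begin{proof}
The first claim follows from \eqref{fexp}, \eqref{rev}, \eqref{LBQ} and Lemma \ref{lem:B}. For $H<1/2$ the terms with $A_0$ and $A_1$ in \eqref{fexp} are $O_*(a)$. For $H>1/2$ we use \eqref{rev} and $\E[A_0^\flat(B+L+Q)]=\E[A_0^\flat B]=O(n^{H-3/2})$. In both cases,
\begin{equation}\label{T2}
\E T_n^2=\E s^2+\E B^2+\E Q^2+O(a+n^{2H-3}).
\end{equation}

\emph{The case $H<1/2$.} Terms of order $1/n$, including $\E B^2$, are now $O(a)$. The covariance of $X^\flat(t)-X^\flat(t')$ with any value of $X^\flat$ is $O(|t-t'|^{2H}+n^{-2H})$. So \eqref{ibp} gives
\[
\E|g(t)-g(t')|_\Sigma^2=4n^{-2H}q(n(t-t'))\,\E\theta^\flat+O(|t-t'|^{4H}+n^{-4H}).
\]
By \eqref{double}, and by Wick's formula for $Q$,
\[
\E G_n=2n^{-2H}\mathcal S(qk)\E\theta^\flat+O(n^{-4H}),\qquad
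\E Q^2=2n^{-2H}\mathcal S(k^2)\E\theta^\flat+O(n^{-4H}).
\]
Recall that $\sigma_H^2=\mathcal S(k)$ and that $\E\theta^\flat=\E\theta(U)+O(a)$. Lemma \ref{lem:s} turns \eqref{T2} into
\[
\E T_n^2=1+n^{-2H}\mathcal S(u)\,\E\theta(U)+O(n^{-\beta}),
\]
where, by \eqref{q},
\[
u=2k^2-2qk-4k(0)k=\tfrac12|x|^{4H}-\tfrac12\big(|x|^{2H}+2k\big)^2 .
\]
Away from zero, the Fourier transform of $|x|^{2H}+2k$ is $-2\chi w$. It is thus supported in $[-1,1]$, and the transform of the square is supported in $[-2,2]$. Only $\frac12|x|^{4H}$ contributes to $\hat u(2\pi m)$ for $m\ne0$. By \eqref{zeta}, $\mathcal S(u)=\zeta(-4H)$.

\emph{The case $H>1/2$.} Terms of order $n^{-2H}$ are now $O(a)$. By Lemmas \ref{lem:s} and \ref{lem:B} and time reversal,
\[
\E T_n^2=1+\frac{8(c_1+c_2)}n\,\E|\Lambda(U)Y(0)|_\Sigma^2+O(n^{-\beta}).
\]
We identify $c_1+c_2$ by computing the variance of the first entry $\xi_{n,1}$ of $\xi_n$ in two ways. Since $\xi_n=\eta_1-\eta_0+a^{-1}\int X^\sharp d\nu_n$, the proofs of those lemmas give
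\[
\Var\xi_{n,1}=\sigma_H^2+2(c_1+c_2)/n+o(1/n).
\]
For the second way, the Euler--Maclaurin formula gives, for $1<\alpha<3$,
\[
\mathcal P_\alpha(n):=\sum_{j=1}^{n-1}j^\alpha+\frac{n^\alpha}2=\frac{n^{\alpha+1}}{\alpha+1}+\frac{\alpha n^{\alpha-1}}{12}+\zeta(-\alpha)+O(n^{\alpha-3}).
\]
Take $\alpha=2H$ and integrate $|t-t'|^\alpha$ against $\nu_n\otimes\nu_n$. We get
\begin{align*}
-2n\Var\xi_{n,1}&=2n\mathcal P_\alpha(n)-\frac{2(\alpha+3)}{\alpha+1}\mathcal P_{\alpha+1}(n)+\frac{n^\alpha}2+\frac{2n^{\alpha+2}}{(\alpha+1)(\alpha+2)}\\
&=2n\zeta(-\alpha)-\frac{2(\alpha+3)}{\alpha+1}\zeta(-\alpha-1)+o(1).
\end{align*}
Hence $2(c_1+c_2)=\frac{2H+3}{2H+1}\zeta(-2H-1)$, as required.
\end{proof}

\subsection{Expansion in total variation: Proof of Theorem \ref{thm:fbm}}

We have $\E^\flat[X^\sharp(t)L]=a^{-1}n^{-2H}\int k(n(t-t'))\Sigma g(t')\nu_n(dt')$, which is bounded by $Ca\|g\|_\infty$. With Lemma \ref{lem:s}, \eqref{fexp} and \eqref{LBQ}, this verifies \eqref{hyp}. More precisely,
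\[
T_n-N=B+n^{H-3/2}A_0^\flat+Q+O_*(n^{-2\gamma}).
\]
The first two terms on the right are $\mathcal G$-measurable. By \eqref{high},
\[
\E[QN\mid\mathcal G]=\frac2a\int h^\T\Lambda^\flat(X^\sharp-Nh)d\nu_n=O_*(a).
\]
Therefore $S_1=\E[(T_n-N)N\mid\mathcal G]+O_*(a)=O_*(n^{-2\gamma})$.

Apply Proposition \ref{prop:red} with $d=1$ and $m=3$. The products $S_0S_1$ and $S_1^2$ are $O_*(n^{-3\gamma})$. So, up to $O(a+n^{-3\gamma})=O(n^{-\beta})$, the law of $T_n$ has density
\[
\big(1+x\,\E S_0+(x^2-1)\,\E(S_1+S_0^2/2)\big)\varphi(x).
\]
By \eqref{poly}, $\E S_0=\E T_n+O(a)$ and $\E(2S_1+S_0^2)=\E T_n^2-1+O(a+n^{-4\gamma})$. Proposition \ref{prop:mom} now gives Part 1. If $r=0$ and $H>1/2$, then $\E T_n=0$ and $a=o(n^{H-3/2})$, so $b=0$.

The signs of $v$ follow because $\zeta$ is negative on $(-2,0)$ and positive on $(-3,-2)$. The expectations in $v$ are finite by Lemma \ref{lem:neg}, and positive because $\Lambda(U)$ is invertible and $Y(0)\ne0$ almost surely. Parts 2 and 3 follow from Part 1, since $\int|x^2-1|\varphi=4\varphi(1)$ and $\int|x|\varphi=2\varphi(0)$. \qed

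\section{Discrete observations and general Gaussian processes}\label{sec:ext}

\subsection{Proof of Proposition \ref{prop:disc}}

Throughout this proof, multiply $\sigma_H$ and $\sigma$ by $\sqrt{1-2^{-2H-1}}$, and define $\Lambda$ and $\theta$ accordingly. Then \eqref{norm} still holds. Since $aT_n^d$ is a tame function of $(U_n,U_{2n},V_n)$, Proposition \ref{prop:red} holds for $T_n^d$ with the same proof. The remaining changes come from replacing Lebesgue measure by $\tau_{2n}$.

\emph{Standard Brownian motion.} Define $Z',Z'',\xi$ with $\tau_{2n}$ in place of $dt$, and with $8$ in place of $6$. The covariance matrix of $X$ under $\tau_{2n}$ is then $U^\flat-Z/n-\xi\xi^\T/n^2$. Adding the endpoint terms and expanding at $U^\flat$ gives \eqref{bexp} for $T_n^d$. Here $A_0$ is a weight, $A_1$ is bilinear in $(V^\flat,\Delta)$ and $(Z,\xi)$ with coefficients depending on $U^\flat$, and $A_2$ loses its last term because the denominator is evaluated at $U_n$.

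The values of $X^\sharp$ at the midpoints are independent with covariance $\Sigma/(4n)$. So the constants $1/12$ and $7/360$ in \eqref{bvar} become $1/16$ and $1/64$, and \eqref{bcov} keeps its leading term at the midpoints and its order elsewhere. Lemma \ref{lem:bw} is unchanged. Up to $O(n^{-2})$,
\[
\E L^2=1-\frac{\E\theta}{16n},\qquad \E Q^2=\Big(\frac1{32}+\frac1{32}\Big)\frac{\E\theta}n,
\]
so Lemma \ref{lem:b2} holds. Lemma \ref{lem:bS} holds with
\[
J=\frac{\Sigma\Lambda M+M\Lambda\Sigma}8,\qquad \omega(M)=-\frac{F''[J,J]}{2\sigma}-\frac{\tr(\Lambda\Sigma\Lambda M\Lambda\Sigma)}{32},
\]
since this $\omega$ tends to $+\infty$ along the matrices used there. The rest of the proof is the same.

\emph{Fractional Brownian motion.} Apply \eqref{Un} at $n$ and $2n$, and note that $V_n-V$ is bilinear in $\Delta$ and $a\xi_n-\Delta/(2n)$. Taylor's formula at $U$ gives \eqref{fexp} for $T_n^d$, with $\tau_n-\tau_{2n}$ in place of $\nu_n$ in the leading term. Again $A_0$ is a tame function of $(U,Y(0),Y(1))$. The term $A_1=O_*(1)$ is linear in $(V,\Delta)$, with coefficients invariant under time reversal, so \eqref{rev} holds.

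For the new measure, Lemma \ref{lem:band} holds with $\varpi_m=\mathbf 1_{\{m\text{ odd}\}}$ and $\int y\kappa=1/16$. Identity \eqref{per} holds with $p_u(x)=\frac12\sum_j(-1)^ju(x-j/2)$ and another rapidly decreasing $e_u$. The right side of \eqref{pnu} becomes $\mathcal S(u)\tau_{2n}$, where now $\mathcal S(u)=\sum_{m\text{ odd}}\hat u(2\pi m)$. Estimate \eqref{low} also holds for $\tau_{2n}-dt$, by the proof of Lemma \ref{lem:band} with $\varpi_m=\mathbf 1_{\{m\text{ even}\}}$.

Only the constants in Section \ref{sec:fbm} change. Restricting \eqref{zeta} to odd $m$ multiplies it by $1-2^{-\alpha-1}$. This gives the new value of $\sigma_H^2$, and the stated factor for $H<1/2$. For $H>1/2$, with $\alpha=2H$,
\begin{align*}
-2n\Var\xi_{n,1}&=2^{-\alpha-2}\Big(2\sum_{j=1}^{2n}(-1)^j(2n-j)j^\alpha+\frac{(2n)^\alpha}2\Big)\\
&=2n(1-2^{-\alpha-1})\zeta(-\alpha)-2(1-2^{-\alpha-2})\zeta(-\alpha-1)+o(1),
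\end{align*}
because the alternating version of $\mathcal P_\alpha(2n)$ equals $2^{\alpha+1}\mathcal P_\alpha(n)-\mathcal P_\alpha(2n)$. Thus $2(c_1+c_2)=(1-2^{-2H-2})\zeta(-2H-1)$, which gives the other factor. \qed

\subsection{Proof of Theorem \ref{thm:gen}}

Write $X=X^\flat+X^\sharp-X^\sharp(0)$ as in Subsection \ref{ss:rep}, with spectral densities $\chi(\lambda/n)f$ and $(1-\chi(\lambda/n))f$. Increments of either part over a time $t$ have second moments at most $C(|t|^{2H}+t^2)$. So \eqref{low} holds, and $\|X^\sharp\|_\infty\to0$ in probability by Kolmogorov's tightness criterion, since $\E|X^\sharp(t)|^2\to0$.

For large $|\lambda|$ we have $f\le CwI$. By adding an independent Gaussian process to $X^\sharp$, we can therefore obtain a constant multiple of the high-frequency part of two independent fBms. This can only increase the variances in \eqref{high}, so those bounds hold as well. By \eqref{Un}, for a fixed symmetric matrix $\Theta$,
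\[
a^{-1}\tr\big(\Theta(U_n-U-V/n)\big)=L+o_{\Prob}(1),\qquad L=a^{-1}\int(2\Theta Y^\flat)^\T X^\sharp d\nu_n .
\]

For a deterministic continuous $g$, let $\mathcal Q_n(g)=\Var(a^{-1}\int g^\T X^\sharp d\nu_n)\le C\|g\|_\infty^2$. Replacing $f$ by $w(\Sigma+i\operatorname{sgn}(\lambda)\Sigma')$ changes $\mathcal Q_n(g)$ by $o(1)$, because the difference lies between $\pm o(1)wI$ on $|\lambda|\ge n/2$. After this replacement, $X^\sharp$ has covariance $n^{-2H}(k(nt)\Sigma+\tilde k(nt)\Sigma')$, where $\tilde k$ is rapidly decreasing and $\Sigma'$ is antisymmetric. In the double integral for $\mathcal Q_n(g)$, uniform continuity lets us replace $g(t')$ by $g(t)$, and the term with $\Sigma'$ then vanishes. By \eqref{per} and \eqref{pnu},
\[
\mathcal Q_n(g)=\int|g(t)|_\Sigma^2\,p_k(nt)\nu_n(dt)+o(1)\to\sigma_H^2\int_0^1|g|_\Sigma^2dt .
\]
The seminorms $\mathcal Q_n^{1/2}$ are uniformly Lipschitz, so $\mathcal Q_n(2\Theta Y^\flat)-4\sigma_H^2\tr(\Theta\Sigma\Theta U)\to0$ in probability. For every bounded Lipschitz function $\Phi$ of the path,
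\[
\E[e^{iL}\Phi(X)]=\E\big[e^{-\mathcal Q_n(2\Theta Y^\flat)/2}\Phi(X^\flat)\big]+o(1)\to\E\big[e^{-2\sigma_H^2\tr(\Theta\Sigma\Theta U)}\Phi(X)\big].
\]
This is Part 1. For Part 2, note that $\sigma(U)>0$ and that $a^{-1}|U_n-U|^2\to0$ in probability. Taylor's formula gives $T_n=a^{-1}\tr(\Lambda(U)(U_n-U-V/n))+o_{\Prob}(1)$. By Part 1 and \eqref{norm}, the limit is standard normal conditionally on $X$. \qed

\end{document}
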